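# The Mean Sensitivity of a Linear Program

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Renegar [15] bounded the sensitivity of the optimal value of an LP by the cube of $1/\delta$, where $\delta$ is the relative distance to primal or dual infeasibility. He also gave a two-variable example attaining the cube. In that example, however, the cubic rate holds on only a tiny part of the admissible range of perturbations, and the mean rate is quadratic.

This paper determines how large an LP must be for the cubic rate to persist. We use the norms of Renegar's example. To reach a mean rate $\delta^{-\gamma}$ with fixed $2<\gamma<3$, size of order $\log(1/\delta)$ is necessary and sufficient. To come within a constant factor of the cubic bound, the necessary and sufficient size is $\exp(\Theta(\sqrt{\log(1/\delta)}))$. Below this second threshold the cubic bound can be improved on average, whatever the cones.

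Some notation is needed to state the results. An instance $d=(A,b,c^*)$ is the problem
$$\sup\{c^*x:\ b-Ax\in C_Y,\ x\in C_X\},$$
where $C_X\subseteq X$ and $C_Y\subseteq Y$ are fixed closed convex cones. It has *size $n$* if $X$ and $Y$ are coordinate spaces of dimension at most $n$. It is *ordinary* if both cones are non-negative orthants.

Throughout, $X$ has the $\ell_1$-norm and $Y$ the $\ell_\infty$-norm, as in [15, Section 5]. Thus $\|d\|$ is the largest absolute value of a coefficient of $d$. We write $val(d)$ for the optimal value. The distances from $d$ to the primal infeasible and dual infeasible instances are $dist(d,Pri\emptyset)$ and $dist(d,Dual\emptyset)$.

Let $0<\delta<1$. A *$\delta$-segment* is a family $d(\theta)=d+\theta\Delta d$, $0\le\theta\le1$, such that $\|\Delta d\|\le\delta$ and, for all $\theta$,
$$\|d(\theta)\|\le1,\qquad dist(d(\theta),Pri\emptyset)\ge\delta,\qquad dist(d(\theta),Dual\emptyset)\ge\delta .$$
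Put $v(\theta):=val(d(\theta))$. By [15, Propositions 3.8 and 3.10], $v$ is Lipschitz, $|v|\le1/\delta$, and almost everywhere
$$|v'(\theta)|/\delta\le3\delta^{-3}.\tag{1.1}$$
The *mean sensitivity* of the segment is
$$\frac1\delta\int_0^1|v'(\theta)|\,d\theta .$$
Let $S(n,\delta)$ be its supremum over ordinary $\delta$-segments of size $n$.

Renegar's example is essentially
$$\max\{x:\ \delta x\le1,\ (\delta^2+\theta\delta)x\le\delta,\ x\ge0\},$$
for which $v(\theta)=1/(\delta+\theta)$. The left side of (1.1) is $\delta^{-3}$ at $\theta=0$, but the mean sensitivity is less than $\delta^{-2}$.

**Theorem 1.1** *Assume the $\ell_1$- and $\ell_\infty$-norms are used as above. Statements (1) and (2) hold for all $n\ge1$ and $0<\delta<1$.*

(1) *Every $\delta$-segment of size $n$, with arbitrary closed convex cones, has mean sensitivity at most*
$$144\,\frac{\log(4n+4)}{\sqrt{\log(1/\delta)}}\;\delta^{-3}.$$

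(2) $S(n,\delta)\le2(n+1)4^n\,\delta^{-2}$.

*Statements (3), (4) and (5) hold for all sufficiently small $\delta$, where "small" may depend on $\alpha$ or $\gamma$.*

(3) *There is an absolute constant $C$ such that $\log n\ge C\sqrt{\log(1/\delta)}$ implies*
$$S(n,\delta)\ge\delta^{-3}/2000.$$

(4) *If $0<\alpha<1/2$ and $\log n\ge(\log(1/\delta))^\alpha$, then*
$$S(n,\delta)\ge\delta^{-3}(\log(1/\delta))^{-16/\alpha}.$$

(5) *If $2<\gamma<3$, there is a constant $C_\gamma$ such that $n\ge C_\gamma\log(1/\delta)$ implies*
$$S(n,\delta)\ge\delta^{-\gamma}.$$

By (2) and (5), the least $n$ with $S(n,\delta)\ge\delta^{-\gamma}$ is $\Theta(\log(1/\delta))$. By (1) and (3), for each fixed $0<\kappa\le1/2000$ the least $n$ with $S(n,\delta)\ge\kappa\delta^{-3}$ satisfies
$$\log n=\Theta\big(\sqrt{\log(1/\delta)}\big).\tag{1.2}$$
When $\log n$ is about $(\log(1/\delta))^\alpha$ with $0<\alpha<1/2$, the factor gained by averaging lies between two positive powers of $\log(1/\delta)$, by (1) and (4). We do not determine the exact power, and we do not claim (1.2) for other norms.

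In all of our examples only the matrix $A$ moves. In the example for (3), the value passes between $1/(8\delta)$ and $1/(4\delta)$ on the order of $1/\delta$ times. Up to a constant this is as often as (1.1) permits, although the LP has only $\delta^{-o(1)}$ coefficients.

The square root in (1.2) comes from communication complexity. The marginal value is a bilinear form in a primal and a dual solution (Mills [12], Williams [17]). In our norms these solutions behave like independent random messages sent to a referee, whose verdict is an entry of $\Delta d$. Testing equality of $K$-bit strings in that model requires messages of $\Theta(\sqrt K)$ bits (Ambainis [2], Newman and Szegedy [14], Babai and Kimmel [4]). Here a message has about $\log n$ bits, and a position on the segment has about $\log(1/\delta)$ bits.

A protocol alone does not yield a small LP, because the solutions of an LP are not obliged to follow it. The main work is to build a protocol whose correctness is certified by few linear inequalities. For this we use non-negative factorizations, following Yannakakis [18].

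Earlier work addresses neighboring questions. Cánovas et al. [6] give Lipschitz bounds for semi-infinite programs. Dunagan, Spielman and Teng [8] study the condition number itself under random perturbations. Murty [13] constructs parametric LP's with exponentially many breakpoints, but their value functions are convex or concave, and on a $\delta$-segment such a function has mean sensitivity at most $4\delta^{-2}$. Boveroux et al. [5] study the complexity of optimizing the value over a parameter in the matrix. We know of no earlier bounds on the mean sensitivity in terms of size and distance to infeasibility.

## 2 Bounds

Call a function $B(\sigma,\tau)$ an *$m$-kernel* if
$$B(\sigma,\tau)=\eta_\tau^TR\,\xi_\sigma,\qquad\|\xi_\sigma\|_1\le1,\quad\|\eta_\tau\|_1\le1,$$
where $R$ has at most $m$ rows, at most $m$ columns, and entries in $[-1,1]$. No regularity in $\sigma$ or $\tau$ is required.

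**Lemma 2.1** *For a $\delta$-segment of size $n$, let $f$ be either $\frac{\delta^2}4\max\{v,0\}$ or $\frac{\delta^2}4\min\{v,0\}$. There is an $(n+1)$-kernel $B$ such that*
$$f(\sigma)-f(\tau)\le(\sigma-\tau)B(\sigma,\tau)\qquad(0\le\sigma,\tau\le1).\tag{2.1}$$

**Proof.** By [15, Propositions 3.4, 3.5 and 3.8], $d(\theta)$ has no duality gap and has primal and dual optimal solutions satisfying
$$\|x_\theta\|_1\le\frac{\max\{1,-v(\theta)\}}\delta,\qquad\|y_\theta\|_1\le\frac{\max\{1,v(\theta)\}}\delta .$$
Both bounds are at most $\delta^{-2}$.

Evaluate the Lagrangian $c^*x+y^T(b-Ax)$ at $(x_\sigma,y_\tau)$. With data $d(\sigma)$ it is at least $v(\sigma)$, and with data $d(\tau)$ it is at most $v(\tau)$. Hence
$$v(\sigma)-v(\tau)\le(\sigma-\tau)\,\delta\binom{y_\tau}1^{\!T}R\binom{x_\sigma}1,\qquad R:=\frac1\delta\begin{pmatrix}-\Delta A&\Delta b\\ \Delta c^*&0\end{pmatrix}.\tag{2.2}$$

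For the first choice of $f$, take $\eta_\tau=\frac{\delta^2}2(y_\tau,1)$. If $v(\sigma)>0$, take $\xi_\sigma=\frac\delta2(x_\sigma,1)$, and (2.1) follows from (2.2). Otherwise the left side of (2.1) is non-positive, and we take $\xi_\sigma=0$.

For the second choice, take $\xi_\sigma=\frac{\delta^2}2(x_\sigma,1)$. Take $\eta_\tau=\frac\delta2(y_\tau,1)$ if $v(\tau)<0$, and $\eta_\tau=0$ otherwise. The same reasoning applies. $\square$

The next proof begins with the sampling argument of Althöfer [1] and Lipton and Young [11]; see also [4].

**Proposition 2.2** *Assume $f$ satisfies (2.1) with an $m$-kernel, and its values lie in an interval of length $\delta<1$. Then*
$$\int_0^1|f'|\le\frac{18\log(4m)}{\sqrt{\log(1/\delta)}}.$$

**Proof.** Write $[\sigma,\tau]:=(f(\tau)-f(\sigma))/(\tau-\sigma)$. By (2.1),
$$B(\sigma,\tau)\le[\sigma,\tau]\le B(\tau,\sigma)\qquad(\sigma<\tau).\tag{2.3}$$
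In particular, $f$ is 1-Lipschitz. Put $\epsilon:=6\log(4m)/\sqrt{\log(1/\delta)}$. We may assume $\epsilon\le1$.

The vector $\xi_\sigma$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_m\}$. Let $\hat\xi_\sigma$ be the average of $k:=\lceil8\epsilon^{-2}\log(4m)\rceil$ independent samples. By Hoeffding's inequality, $\|R(\xi_\sigma-\hat\xi_\sigma)\|_\infty>\epsilon/2$ has probability at most $2me^{-k\epsilon^2/8}<1$. Fix an outcome for which this does not happen. Choose $\hat\eta_\sigma$ in the same way, using $R^T$.

Call $(\hat\xi_\sigma,\hat\eta_\sigma)$ the *color* of $\sigma$. The number of colors is at most
$$(2m+1)^{2k}\le\exp\big(18\epsilon^{-2}\log^2(4m)\big)=\delta^{-1/2}.$$

Assume $\sigma<\tau<\sigma'$, where $\sigma$ and $\sigma'$ have the same color. Then (2.3) gives
$$[\sigma,\tau]\ge B(\sigma,\tau)\ge B(\sigma',\tau)-\epsilon\ge[\tau,\sigma']-\epsilon,$$
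$$[\sigma,\tau]\le B(\tau,\sigma)\le B(\tau,\sigma')+\epsilon\le[\tau,\sigma']+\epsilon .$$
Since $[\sigma,\sigma']$ lies between $[\sigma,\tau]$ and $[\tau,\sigma']$, it is within $\epsilon$ of $[\sigma,\tau]$. If $f'(\sigma)$ exists, letting $\tau\downarrow\sigma$ yields
$$|f'(\sigma)|\le\epsilon+\frac\delta{\sigma'-\sigma}.$$

Consequently the points of one color at which $|f'|>2\epsilon$ lie in an interval of length $\delta/\epsilon$. The set where $|f'|>2\epsilon$ therefore has measure at most $\sqrt\delta/\epsilon$. This is at most $\epsilon$, because $\sqrt\delta\log(1/\delta)<1$. Hence $\int_0^1|f'|\le3\epsilon$. $\square$

**Proposition 2.3** *An ordinary $\delta$-segment of size $n$ satisfies $\int_0^1|v'|\le2(n+1)4^n/\delta$.*

**Proof.** After slack variables are added there are at most $4^n$ bases. The objective value of each is a quotient of polynomials in $\theta$ of degree at most $n+1$, and at every $\theta$ one of these quotients equals $v(\theta)$. So, with finitely many exceptions, each real number is taken by $v$ at most $(n+1)4^n$ times. The total variation of $v$ is the integral of this count over $[-1/\delta,1/\delta]$. $\square$

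## 3 Schemes

In this section we reduce the construction of examples to a question about matrices. For a non-negative matrix $G(\sigma,\tau)$, let $rank_+G$ be the least number of terms in a representation
$$G(\sigma,\tau)=\sum_jP_j(\sigma)Q_j(\tau),\qquad P_j,Q_j\ge0.$$

Let $\Lambda\ge1$. An *$(N,\Lambda,m)$-scheme* consists of

- a set $\Theta\subset[0,1]$ of $N$ points,
- a function $F$ taking the values $1/2$ and $1$ alternately along $\Theta$, and
- an $m$-kernel $B$ on $\Theta\times\Theta$,

such that the matrix
$$G(\sigma,\tau):=\Lambda(\sigma-\tau)B(\sigma,\tau)-F(\sigma)+F(\tau)$$
is non-negative and $rank_+G\le m$. Non-negativity is an inequality of the form (2.1). The bound on $rank_+G$ is what keeps the LP small.

**Proposition 3.1** *Assume there is an $(N,\Lambda,m)$-scheme with $16\Lambda\delta\le1$ and $28m^2\delta\le1$. Then there is an ordinary $\delta$-segment of size $17m$, in which only $A$ varies, such that $v=F/(4\delta)$ on $\Theta$. In particular,*
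$$S(17m,\delta)\ge\frac{N-1}{8\delta^2}.$$

**Proof.** Padding with zeros, assume $R$ is $m\times m$ and the factorization of $G$ has $m$ terms. Scale each non-zero term so that $\max P_j=1$, and take both factors of a zero term to be zero. Then $Q_j\le\max G\le2\Lambda$.

The variables are $z=(\varphi,\zeta,u^+,u^-,w^+,w^-,p)\in\mathbf R^{5m+2}$, where $\varphi$ and $\zeta$ are scalars. Write $u:=u^+-u^-$ and $w:=w^+-w^-$, and let $\mathbf 1z$ be the sum of all coordinates. For $\sigma\in\Theta$ define $z_\sigma$ by
$$\varphi=\frac{F(\sigma)}4,\qquad u^\pm=\frac{\xi_\sigma^\pm}4,\qquad w^\pm=\frac{\sigma\xi_\sigma^\pm}4,\qquad p_j=\frac{P_j(\sigma)}{4m},\qquad\mathbf 1z=1.$$
Here $\xi^\pm_\sigma$ are the positive and negative parts of $\xi_\sigma$, and the last equation determines $\zeta$. Each of the first four groups has sum at most $1/4$, so $z_\sigma\ge0$.

Let $\Pi$ be the orthogonal projection onto $\{z_\sigma:\sigma\in\Theta\}^\perp$. Its entries lie in $[-1,1]$. Let $d(\theta)$ be
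$$\begin{array}{rll}\max&\varphi\\ \text{s.t.}&\delta\,\mathbf 1z\le1\\ &\delta^2\,\mathbf 1z\pm\delta\,(R(w-\theta u))_j\le\delta&\text{for all }j\\ &\delta^2\,\mathbf 1z\pm\frac12(\Pi z)_i\le\delta&\text{for all }i\\ &z\ge0.\end{array}$$
There are $12m+5$ constraints besides $z\ge0$. Also $\|d(\theta)\|\le1$ and $\|\Delta d\|\le\delta$.

After any perturbation of norm less than $\delta$, the point $z=0$ is still feasible. The first row still has positive entries, so a large multiplier on that row alone is dual feasible. Hence this is a $\delta$-segment.

Fix $\theta\in\Theta$. The point $z_\theta/\delta$ is feasible and has objective value $F(\theta)/(4\delta)$. To prove it optimal, consider the linear functional
$$\psi(z):=\Lambda\,\eta_\theta^TR(w-\theta u)-\varphi+\frac{F(\theta)}4\mathbf 1z-m\sum_jQ_j(\theta)p_j .$$
It vanishes at every $z_\sigma$, by the factorization of $G$. Thus $\psi(z)=\psi(\Pi z)$. It has at most $7m$ coefficients, each of absolute value at most $2m\Lambda$, so
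$$|\psi(z)|\le14m^2\Lambda\|\Pi z\|_\infty .$$

Let $z$ be feasible and put $\lambda:=1-\delta\,\mathbf 1z\ge0$. The constraints say that $\|R(w-\theta u)\|_\infty\le\lambda$ and $\|\Pi z\|_\infty\le2\delta\lambda$. Hence $|\psi(z)|\le\Lambda\lambda$. Solving the definition of $\psi$ for $\varphi$ and using $p\ge0$, we obtain
$$\varphi\le2\Lambda\lambda+\frac{F(\theta)}{4\delta}(1-\lambda)\le\frac{F(\theta)}{4\delta},$$
since $2\Lambda\le1/(8\delta)\le F(\theta)/(4\delta)$.

Finally, $v$ changes by $1/(8\delta)$ between consecutive points of $\Theta$. $\square$

## 4 Examples

We now construct schemes. Their points are indexed by strings $s,t\in\{0,\dots,L-1\}^k$ in lexicographic order, with $L$ even. We always take $F(s)=1/2$ if $s_k$ is even and $F(s)=1$ if $s_k$ is odd, so $F$ alternates. Let $D_l(s,t)$ be $1$ if $s_l\ne t_l$ and $0$ otherwise.

Products of functions of $(s,t)$ are taken pointwise. Three elementary facts are used repeatedly:

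- $rank_+(U+V)\le rank_+U+rank_+V$ and $rank_+(UV)\le rank_+U\cdot rank_+V$.
- The indicator of a rectangle, that is, of a product set, has $rank_+\le1$.
- If $U\ge0$ depends on $s$ only through a quantity having at most $M$ values, then $rank_+U\le M$.

A *fingerprint* is a finite family of maps
$$H_r(s)=\sum_{l=1}^k\chi_{r,l}(s_l)$$
into a finite vector space $V$ over $\mathbf F_2$. Let $E(s,t)$ be the fraction of indices $r$ with $H_r(s)=H_r(t)$, and put $\varepsilon:=1/(12k^4)$. We say the fingerprint has *cost $m$ and bias $\beta\in(0,1]$* if:

(a) $1/\varepsilon\le L\le m$, $|V|\le m$, and there are at most $m$ indices $r$;

(b) $\beta E$ is an $m$-kernel;

(c) for each $l$, the matrix $D_l\cdot(\varepsilon-E)$ is non-negative and has $rank_+\le m$.

Condition (c) says that different strings rarely collide, and that a single differing digit yields a short certificate of this.

**Proposition 4.1** *There is an absolute constant $C$ such that a fingerprint of cost $m$ and bias $\beta$ yields an $(N,12N/\beta,m^C)$-scheme for every $N$ with $2\le N\le L^k$.*

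**Proof.** Write $U\succeq U'$ if $U-U'$ is non-negative and has $rank_+\le m^{O(1)}$. We will add polynomially many such relations and multiply by matrices $\succeq0$ only a bounded number of times in succession. All exponents therefore remain absolute.

We first show that
$$E\succeq0,\qquad E\succeq1-\sum_lD_l.\tag{4.1}$$
It suffices to prove this for the indicator $I$ of $H_r(s)=H_r(t)$, with $r$ fixed. The first relation is then clear.

For the second, partition the pairs $(s,t)$ into rectangles according to $H_r(s)$ and $H_r(t)$. Where the two values agree, $I-1+\sum D_l=\sum D_l$. On a rectangle where they differ, fix a coordinate of $V$ in which they differ. Split the positions $l$ into two halves. Subdivide the rectangle into four, according to that coordinate of the sums over the first half for $s$ and for $t$. On each piece, one specified half has differing sums, and we continue with that half.

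This bisection ends with at most $4k^2$ pieces. On each of them some $D_l$ is identically $1$, so $I-1+\sum D_l$ is the sum of the other $D_l$. This proves (4.1). (The bisection is that of Karchmer and Wigderson [10]; Hrubeš [9] relates it to $rank_+$.)

Let $E_h(s,t)$ be $E$ evaluated after the digits in positions $h,\dots,k$ of both strings are replaced by $0$. By (4.1) and (c),
$$E_h\succeq0,\qquad E_h\succeq1-\sum_{l<h}D_l,\qquad\varepsilon D_l\succeq D_lE_h\quad(l<h).\tag{4.2}$$

Next we place the strings on the line. Put
$$\mu_h:=\big((1+1/k)L\big)^{k-h},\qquad\pi(s):=\sum_h\mu_hs_h,\qquad\rho_{lh}:=(L-1)\mu_h/\mu_l\quad(l<h).$$
Summing a geometric series gives
$$\sum_{h>l}\rho_{lh}\le\frac{L-1}{(1+1/k)L-1}\le\frac k{k+1}.\tag{4.3}$$
So $\pi$ is strictly increasing. Since $\mu_h\le3L^{k-h}$, the first $N$ strings have $\pi<3N$.

Write
$$\Delta_h:=\mu_h(s_h-t_h),\qquad\Delta:=\pi(s)-\pi(t),\qquad T:=\sum_h|\Delta_h|,\qquad g_h:=\operatorname{sgn}(s_h-t_h).$$
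For $l<h$ we have
$$\rho_{lh}|\Delta_l|\succeq D_l|\Delta_h|,\tag{4.4}$$
because the inequality holds pointwise and involves only two digits. Define
$$B_0:=E_kg_k+\frac1{k^2}\sum_{h=1}^kE_hg_h .$$

We estimate $E_hg_h\Delta=\sum_lE_hg_h\Delta_l$ term by term. The term $l=h$ is $E_h|\Delta_h|$. For $l>h$, relation (4.4) gives $E_hg_h\Delta_l\succeq-\rho_{hl}E_h|\Delta_h|$. For $l<h$, relation (4.2) gives $E_hg_h\Delta_l\succeq-E_h|\Delta_l|\succeq-\varepsilon|\Delta_l|$. With (4.3), it follows that
$$E_hg_h\Delta\succeq\frac{E_h|\Delta_h|}{k+1}-\varepsilon T,\qquad E_kg_k\Delta\succeq E_k|\Delta_k|-\varepsilon T.\tag{4.5}$$

By (4.2), (4.3) and (4.4),
$$\sum_hE_h|\Delta_h|\succeq T-\sum_{l<h}\rho_{lh}|\Delta_l|\succeq\frac T{k+1}.$$
Since $\mu_k=1$ and $\mu_l\ge L$ for $l<k$, we also have
$$E_k|\Delta_k|\succeq E_kD_k\succeq D_k-\sum_{l<k}D_l\succeq D_k-\frac TL .$$
Substituting these two relations into (4.5) gives
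$$B_0\Delta\succeq D_k+\Big(\frac1{k^2(k+1)^2}-2\varepsilon-\frac1L\Big)T\succeq D_k\succeq F(s)-F(t).\tag{4.6}$$
The coefficient of $T$ is non-negative because $k^{-2}(k+1)^{-2}\ge3\varepsilon$ and $1/L\le\varepsilon$.

It remains to represent $B_0$. Each $\beta E_hg_h$ is an $mL$-kernel: tensor the matrix from (b) with the $L\times L$ matrix of signs, and its vectors with the unit vectors indexed by $s_h$ and $t_h$. Arrange the $k+1$ kernels occurring in $B_0$ block diagonally. On both sides, multiply the vectors of the first block by $1/2$ and those of the other blocks by $1/(2k)$. This shows that $B:=\beta B_0/4$ is an $m^{O(1)}$-kernel.

Assign to each of the first $N$ strings the point $\pi(s)/(3N)$. If $s,t$ correspond to $\sigma,\tau$, then $B_0\Delta=(12N/\beta)(\sigma-\tau)B$. Thus (4.6) is the required property. $\square$

Our first fingerprint is a variant of the row-and-column equality test (see [2], [4]). We fill the matrix with small rank-metric codewords (cf. Delsarte [7]). This keeps a constant information rate and lets a single small block supply the certificate in (c).

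**Lemma 4.2** *For every sufficiently large multiple $a$ of $4$, there is a fingerprint with $k=a^2$, $L=2^{a^2/2}$, cost $2^{O(a^2)}$ and bias $1$.*

**Proof.** An $a\times a$ matrix over $\mathbf F_2$ of rank at most $a/4$ is a product of an $a\times\frac a4$ matrix and an $\frac a4\times a$ matrix. There are at most $2^{a^2/2}$ such products. We can therefore greedily choose $a\times a$ matrices $\Gamma_0,\dots,\Gamma_{L-1}$ whose pairwise differences have rank greater than $a/4$.

Divide a $k\times k$ matrix into $k$ blocks of size $a\times a$. Let $M(s)$ have $\Gamma_{s_l}$ as its $l$-th block. Put $H_r(s):=M(s)r$ for $r\in\mathbf F_2^k$. Condition (a) holds for large $a$.

By orthogonality of characters,
$$E(s,t)=2^{-2k}\sum_{r,r'\in\mathbf F_2^k}(-1)^{r'^TM(s)r+r'^TM(t)r}.\tag{4.7}$$
Let $R$ have the entry $(-1)^{r'^Tu+u'^Tr}$ in row $(r',u')$ and column $(r,u)$. Let $\xi_s$ be the uniform distribution on the pairs $(r,M(s)r)$, and $\eta_t$ the uniform distribution on the pairs $(r',M(t)^Tr')$. Then $E=\eta_t^TR\xi_s$, which is (b).

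For (c), fix $l$. In (4.7), fix all coordinates of $r$ and $r'$ except the subvectors $x,x'\in\mathbf F_2^a$ belonging to the columns and rows of block $l$. Then
$$r'^TM(s)r=x'^T\Gamma_{s_l}x+\ell_s(x,x'),$$
where $\ell_s$ is one of $2^{2a+1}$ affine functions. Let $\tilde E(s,t)$ be the average over $x,x'$ of the summand in (4.7). It depends on $s$ only through $(s_l,\ell_s)$.

The average over $x'$ vanishes unless $(\Gamma_{s_l}+\Gamma_{t_l})x$ equals one particular vector. If $s_l\ne t_l$, this happens for at most a fraction $2^{-a/4}$ of all $x$. For large $a$ we have $2^{-a/4}\le\varepsilon$. Hence $D_l\cdot(\varepsilon-\tilde E)$ is non-negative and has $rank_+\le2^{2a+1}L$. Averaging over the at most $2^{2k}$ choices of the fixed coordinates proves (c). $\square$

The second fingerprint trades bias for cost. Its certificate follows the usual inductive bound on the zeros of a polynomial (cf. Schwartz [16]).

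**Lemma 4.3** *Let $j,q\ge2$ be integers, let $k=q^j$, and let $L\ge12jqk^4$ be a power of $2$. There is a fingerprint of cost $L^{O(j+q)}$ and bias $L^{-j}$.*

**Proof.** Identify digits with elements of $\mathbf F_L$. Regard $s$ as the coefficients of a polynomial $P_s$ in $j$ variables, of degree less than $q$ in each. Put $H_r(s):=P_s(r)$ for $r\in\mathbf F_L^j$. Condition (a) is clear. For (b), take $R$ to be the identity and $\xi_s=\eta_s$ to be the uniform distribution on the graph of $P_s$.

For (c), let position $l$ correspond to the monomial $X_1^{l_1}\cdots X_j^{l_j}$. For $0\le i\le j$, let $P_s^{(i)}(X_1,\dots,X_i)$ be the coefficient of $X_{i+1}^{l_{i+1}}\cdots X_j^{l_j}$ in $P_s$. Let $Z_i(s,t)$ be the fraction of points of $\mathbf F_L^i$ at which $P_s^{(i)}$ and $P_t^{(i)}$ agree. Then $Z_0=1-D_l$ and $Z_j=E$.

Fix values for $X_1,\dots,X_{i-1}$. Then $P_s^{(i)}$ becomes one of $L^q$ univariate polynomials, and the value of $P_s^{(i-1)}$ is its coefficient of $X_i^{l_i}$. If this coefficient differs for $s$ and $t$, the two polynomials agree on at most a fraction $q/L\le\varepsilon/j$ of $\mathbf F_L$. Averaging over the fixed values shows that
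$$Z_{i-1}+\varepsilon/j-Z_i$$
is non-negative and has $rank_+\le L^{j+q}$. Summing over $i$ and multiplying by $D_l$ gives (c). $\square$

The last scheme has size linear in $k$. Its proof uses a standard covering argument.

**Lemma 4.4** *A matrix of rank at most $r$ with entries in $[1/2,3/2]$ has $rank_+\le5^{r+1}$.*

**Proof.** Subtract $1$ from every entry. The resulting rows have $\ell_\infty$-norm at most $1/2$ and span a space of dimension at most $r+1$. The unit ball of that space contains a $\frac12$-net with at most $5^{r+1}$ points. Comparing support functions shows that the convex hull of the net contains the ball of radius $1/2$. Each original row is therefore a convex combination of the non-negative vectors $1+y$, with $y$ in the net. $\square$

The kernel below reuses the same few coordinates at every scale. Related multiscale constructions occur for vertical curves in the Heisenberg group [3].

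**Proposition 4.5** *For every even $L\ge2$ there is a constant $C_L$ such that, for every $k\ge1$, there is an $(L^k,\ (L+2)^2(12800L)^k,\ C_Lk)$-scheme.*

**Proof.** Put $\mu:=1/(8L)$, $\rho:=1/40$ and $\nu:=\mu\rho^2=1/(12800L)$. Assign to $s$ the point $\sum_h\mu^hs_h\in[0,1]$. Define
$$g_{hl}:=\begin{cases}\operatorname{sgn}(s_h-t_l)-\operatorname{sgn}(s_h-s_l)&\text{if }h>l,\\ \operatorname{sgn}(s_h-t_l)-\operatorname{sgn}(t_h-t_l)&\text{if }h\le l.\end{cases}$$
Then $|g_{hl}|\le2$ and $g_{hh}=\operatorname{sgn}(s_h-t_h)$. Moreover $g_{hl}=0$ whenever $s$ and $t$ agree in position $\min\{h,l\}$. Put
$$U_i:=\sum_{h\ge i}\mu^h(s_h-t_h),\qquad\omega_i:=\sum_{h,l\ge i}\rho^{h+l}g_{hl}.$$
Since $(L-1)\mu/(1-\mu)\le1/8$ and $2((1-\rho)^{-2}-1)\le1/8$,
$$|\mu^{-i}U_i-(s_i-t_i)|\le\tfrac18,\qquad|\rho^{-2i}\omega_i-\operatorname{sgn}(s_i-t_i)|\le\tfrac18.\tag{4.8}$$
In particular, the points are in lexicographic order.

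Apart from a function of $s$ alone and a function of $t$ alone, $\omega_i$ equals
$$\sum_{u=0}^{L-1}\Big(\sum_{h\ge i,\ s_h=u}\rho^h\Big)\Big(\sum_{l\ge i}\rho^l\operatorname{sgn}(u-t_l)\Big).$$
Thus $\omega_i$ is a sum of $L+2$ products of a function of $s$ and a function of $t$, all factors bounded by $1$. It follows that $B:=\omega_1/(L+2)^2$ is an $(L+2)$-kernel.

Take $\Lambda:=(L+2)^2\nu^{-k}$ and $W_i:=U_i\omega_i-U_{i+1}\omega_{i+1}$. The matrix $G$ of the scheme telescopes:
$$G=\nu^{-k}\sum_{i<k}W_i+\big(|s_k-t_k|-F(s)+F(t)\big).$$
The last bracket is non-negative and has $rank_+\le L$.

Each $W_i$ has rank at most $4L+8$ and vanishes where $s_i=t_i$. On a rectangle $s_i=u$, $t_i=u'$ with $u\ne u'$, (4.8) gives
$$\frac{49}{64}\le\frac{U_i\omega_i}{\nu^i|u-u'|}\le\frac{81}{64},\qquad|U_{i+1}\omega_{i+1}|\le\frac{\nu^i}{64}.$$
So Lemma 4.4 applies to $W_i/(\nu^i|u-u'|)$ on this rectangle. Hence $G\ge0$ and $rank_+G\le kL^25^{4L+9}+L$. $\square$

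## 5 Proof of Theorem 1.1

The function $v$ is $4\delta^{-2}$ times the sum of the two functions in Lemma 2.1. Each of them has values in an interval of length $\delta/4$. Proposition 2.2 with $m=n+1$ therefore gives (1). Proposition 2.3 gives (2).

For the remaining statements, put $K:=\log_2(1/\delta)$ and assume $\delta$ is sufficiently small. Suppose we have a fingerprint with $L^k\ge1/\delta$, cost $m=\delta^{-o(1)}$ and bias $\beta=\delta^{o(1)}$. Apply Proposition 4.1 with $N:=\lfloor\beta/(192\delta)\rfloor$. The resulting scheme satisfies both hypotheses of Proposition 3.1. Hence
$$S(n,\delta)\ge\frac{N-1}{8\delta^2}\ge\frac{\beta\,\delta^{-3}}{2000}\qquad\text{for all }n\ge17m^C.\tag{5.1}$$

For (3), use Lemma 4.2 with the least multiple $a$ of $4$ satisfying $a^4/2\ge K$. Then $L^k=2^{a^4/2}\ge1/\delta$, $\log m=O(\sqrt K)$ and $\beta=1$. So (5.1) gives (3).

For (4), use Lemma 4.3 with $j:=\lceil2/\alpha\rceil$, $q:=\lceil K^{1/j}\rceil$ and the least admissible $L$. Then $K\le k\le2^jK$, so $L^k\ge1/\delta$ and, for small $\delta$, $L\le(\log(1/\delta))^6$. Since $j\le5/(2\alpha)$,
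$$\log m=O_\alpha(K^{\alpha/2}\log K)=o(K^\alpha),\qquad\beta\ge(\log(1/\delta))^{-15/\alpha}.$$
So (5.1) gives (4).

For (5), fix an even $L$ so large that
$$\gamma':=\frac{\log L}{\log(12800L)}>\gamma-2.$$
In Proposition 4.5 take the largest $k$ for which $16\Lambda\delta\le1$. Then $m=O_L(\log(1/\delta))$ and $N=L^k\ge c_L\delta^{-\gamma'}$ for some $c_L>0$. For small $\delta$, Proposition 3.1 gives
$$S(17m,\delta)\ge\frac{N-1}{8\delta^2}\ge\delta^{-\gamma}.\qquad\square$$
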